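# Is the Central Limit Theorem Enough? A Short Proof of the Validity of the BAGofT

Claude

*Autonomous unpublished manuscript*

**Abstract.** The binary adaptive goodness-of-fit test (BAGofT) of Zhang, Ding and Yang compares a fitted classifier with held-out responses over data-driven groups. Their main theorem states that its *p*-value is asymptotically uniform under the null hypothesis, even when the number of groups is random and unbounded. The original proof combines a multivariate Berry–Esseen bound in growing dimension with a perturbation analysis of the statistic. We give a proof of about one page that needs neither. It changes the law of the responses so that the fitted probabilities become exact, and then uses the one-dimensional central limit theorem. The assumptions also become weaker. The smallest group may grow at any rate, and the validation size may be $o(r^{-2})$ instead of $o(r^{-6/5})$, where $r$ is the rate of the estimation error. The accompanying consistency theorems follow from a single inequality.

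*Keywords:* goodness-of-fit test, data splitting, change of measure, chi-squared approximation

## 1 Introduction

Flexible classifiers are seldom accompanied by a check that their fitted probabilities are right. Zhang, Ding and Yang (2023), henceforth ZDY, supplied such a check. Their BAGofT learns a classifier and a grouping from one part of the data and computes a Pearson-type statistic on the other. This note concerns the question at the center of their theory: *why does the chi-squared reference remain valid when the probabilities are estimated and the number of groups is random and unbounded?*

ZDY answer it in their Theorem 3. They introduce a second statistic, built from the true probabilities, and approximate its law using the bound of Bentkus (2005) over convex sets in growing dimension. To return to the actual statistic, they bound the chi-squared densities by Stirling's formula, split each group term into three pieces, and control five remainder sums. We know of no other proof. Later work on assessing black-box classifiers develops different tests (Javanmard and Mehrabi, 2024; Chen and Lei, 2026).

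Our proof rests on two observations. First, the law of the validation responses is close to the law they would have if they were drawn from the fitted model. Under the latter, the group terms are independent and exactly standardized, so there is no remainder to control. Second, along a subsequence, the number of groups is either constant or tends to infinity. The central limit theorem applies within groups in the first case and across groups in the second.

Both devices are old. Comparing two laws through the second moment of their likelihood ratio is standard, and Berrett et al. (2020, Theorem 4) use total variation to control the level of tests calibrated with an estimated conditional law. Normal limits for Pearson-type statistics with many cells go back to Tumanyan (1956), Morris (1975), and Osius and Rojek (1992). Ebrahim et al. (2026) obtain such limits for Hosmer–Lemeshow statistics from Lyapunov's theorem. Fixed and growing degrees of freedom are treated together by Gaunt et al. (2017) and Chang and Qi (2017), and the subsequence argument appears, for example, in Wang (2026). Our contribution is to show that these elementary devices prove ZDY's theorem in full, under weaker assumptions.

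Section 2 fixes the notation. Section 3 states four theorems, numbered as in ZDY, and verifies that each contains its original. Section 4 discusses the choice of group and sample sizes, and Section 5 concludes. The proofs are in the appendices, with that of the main theorem in Appendix A.1.

## 2 Problem Formulation

### 2.1 Setup

Consider a response $Y\in\{0,1\}$ and covariates $X$ with support $\mathbb S$. The function $\pi(x)=P(Y=1\mid X=x)$ may depend on $n$. A sample of $n$ i.i.d. observations is divided into a training set of size $n_1$ and a validation set $(x_i,y_i)$, $i=1,\dots,n_2$. The training stage, which is independent of the validation set, produces a fit $\hat\pi:\mathbb S\to[0,1]$. Put

$$\pi_i=\pi(x_i),\qquad p_i=\hat\pi(x_i).$$

All limits are taken as $n\to\infty$, and $\|\cdot\|_\infty$ is the supremum norm on $\mathbb S$. "Almost everywhere" refers to the law of $X$. The notation $a_n=\omega(b_n)$ means $a_n/b_n\to\infty$, and $a_n=\Omega(b_n)$ means that $a_n/b_n$ is bounded away from zero.

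### 2.2 Hypotheses for models and procedures

For a parametric model, $H_0$ says that $\pi$ belongs to the model and $H_1$ says that it does not. For a general procedure, $H_0$ says that the fit approaches $\pi$ uniformly at a given rate. Under $H_1$, it does so more slowly, or not at all, on a region of non-negligible probability. The conditions below give the precise forms used. We state them at the training size $n_1$, which is how ZDY apply them.

## 3 The BAGofT and Its Guarantees

### 3.1 Test statistic

A data-driven partition of $\mathbb S$ divides the validation indices into groups $I_1,\dots,I_{K_n}$, with $K_n\ge2$. It may use the training set and the validation covariates, but not the validation responses. Formally, let $\mathcal F$ be generated by the training set, the validation covariates, the fit and the partition. As in ZDY's proofs, the requirement is that

$$\text{given }\mathcal F,\text{ the }y_i\text{ are independent Bernoulli}(\pi_i)\text{ variables.}\tag{1}$$

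With $F_K$ denoting the distribution function of $\chi^2_K$, define

$$\sigma_k^2=\sum_{i\in I_k}p_i(1-p_i),\qquad Z_k=\frac1{\sigma_k}\sum_{i\in I_k}(y_i-p_i),$$

$$T=\sum_{k=1}^{K_n}Z_k^2,\qquad \mathrm{BAG}=1-F_{K_n}(T).$$

The test at level $u$ rejects when $\mathrm{BAG}<u$. If some $\sigma_k$ is zero, we set $T=\infty$. This event has probability tending to zero under the assumptions of each of ZDY's theorems, so the convention does not affect their statements. We write $U$ for the uniform law on $[0,1]$.

### 3.2 Theory for parametric models

**Condition 1 (Growing groups).** Almost surely, $\min_k|I_k|\ge m_n$, where $m_n\to\infty$.

**Condition 2 (Nondegenerate true probabilities).** For a constant $c_1\in(0,1/2)$, we have $c_1\le\pi\le1-c_1$ on $\mathbb S$.

**Condition 3 (Parametric rate under $H_0$).** $\|\hat\pi-\pi\|_\infty=O_p(n_1^{-1/2})$.

**Theorem 1 (Null limit for parametric models).** *If Conditions 1–3 hold and $n_2=o(n_1)$, then $\mathrm{BAG}\to_dU$.*

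Power requires a group that lies mostly in a region of misfit. For a set $\mathbb M_n\subseteq\mathbb S$ determined by the training stage, let

$$\theta_n=\min_k\frac{\#\{i\in I_k:x_i\notin\mathbb M_n\}}{|I_k|}.$$

**Condition 4 (Limit of the fit under $H_1$).** $\|\hat\pi-\pi_a\|_\infty\to_p0$ for some $\pi_a:\mathbb S\to[0,1]$, which may depend on $n$.

**Condition 5 (A group that detects the bias).** There are constants $0<c_0<c<1$ and sets $\mathbb M_n$ for which the following hold with probability tending to one. One of the functions $\pm(\pi-\pi_a)$ is at least $c$ almost everywhere on $\mathbb M_n$, and $1-\theta_n>(1+c_0)/(1+c)$.

**Theorem 2 (Consistency for parametric models).** *If Conditions 1, 4 and 5 hold and $m_n=\omega(\sqrt{n_2})$, then $\mathrm{BAG}\to_p0$.*

### 3.3 Theory for general procedures

**Condition 6 (General rate under $H_0$).** $\|\hat\pi-\pi\|_\infty=O_p(r_{n_1})$ for a positive sequence $r_n\to0$.

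The following is the main theorem.

**Theorem 3 (Null limit for general procedures).** *If Conditions 1, 2 and 6 hold and $n_2=o(r_{n_1}^{-2})$, then $\mathrm{BAG}\to_dU$.*

**Condition 7 (A group that detects slow convergence).** There are a constant $\zeta>0$, a positive sequence $r^{(a)}_{n_1}\to0$ and sets $\mathbb M_n$ with $\theta_n/r^{(a)}_{n_1}\to_p0$. With probability tending to one, one of the functions $\pm(\pi-\hat\pi)$ is at least $\zeta r^{(a)}_{n_1}$ almost everywhere on $\mathbb M_n$.

**Theorem 4 (Consistency for general procedures).** *If Conditions 1 and 7 hold and $m_nr^{(a)}_{n_1}=\omega(\sqrt{n_2})$, then $\mathrm{BAG}\to_p0$.*

Each of Conditions 2–7 follows from ZDY's condition with the same number, and their Condition 8 is not needed. In all four theorems ZDY assume $n_2\to\infty$ and $m_n=\omega(n_2^{5/7})$, which gives Condition 1. The growth requirements compare as follows.

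| Theorem | ZDY | This note |
|---|---|---|
| 1 | $m_n=\omega(n_2^{5/7})$, $n_2=o(n_1^{3/5})$ | $m_n\to\infty$, $n_2=o(n_1)$ |
| 2 | $m_n=\omega(n_2^{5/7})$ | $m_n=\omega(n_2^{1/2})$ |
| 3 | $m_n=\omega(n_2^{5/7})$, $n_2=o(r_{n_1}^{-6/5})$ | $m_n\to\infty$, $n_2=o(r_{n_1}^{-2})$ |
| 4 | $m_n=\omega(n_2^{5/7})$, $n_2=\Omega((r^{(a)}_{n_1})^{-6})$ | $m_nr^{(a)}_{n_1}=\omega(n_2^{1/2})$ |

In every row, ZDY's requirements imply ours. This is immediate in the first two rows. In the last two, it follows from

$$n_2r_{n_1}^2=\frac{(n_2r_{n_1}^{6/5})^{5/3}}{n_2^{2/3}}\to0,\qquad \frac{m_nr^{(a)}_{n_1}}{\sqrt{n_2}}=\frac{m_n}{n_2^{2/3}}\left\{n_2(r^{(a)}_{n_1})^6\right\}^{1/6}\to\infty.$$

Thus Theorems 1–4 contain the original theorems. They also contain ZDY's Corollary 1, which combines the last two.

## 4 Practical Implications

### 4.1 Number of groups

ZDY's default algorithm considers up to $\sqrt{n_2}$ groups, whereas their group-size condition forces $K_n\le n_2/m_n=o(n_2^{2/7})$. Theorem 3 justifies the level of the test for any number of groups, provided that the smallest group grows.

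### 4.2 Splitting ratio

Suppose that $m_n$ is of order $n_2$. Under their respective conditions, Theorems 3 and 4 give both the correct level and consistency whenever

$$n_2=\omega\big((r^{(a)}_{n_1})^{-2}\big)\quad\text{and}\quad n_2=o\big(r_{n_1}^{-2}\big).$$

These two requirements are compatible as soon as $r^{(a)}_{n_1}/r_{n_1}\to\infty$. ZDY's corollary asks for the much larger separation $r^{(a)}_{n_1}=\Omega(r_{n_1}^{c^*})$ with $c^*<1/5$.

Appendix B shows that Theorem 3 fails if $o(r_{n_1}^{-2})$ is replaced by $O(r_{n_1}^{-2})$, or if $m_n\to\infty$ is replaced by any fixed lower bound.

## 5 Conclusion and Discussion

The null theory of the BAGofT separates into two parts, which appear as the two terms of inequality (3) below. The first measures estimation error and does not involve the partition. The second measures the chi-squared approximation error and depends only on the smallest group variance. This separation both shortens the proof and weakens the assumptions.

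Like ZDY's Theorems 1–4, our results concern a single split. We have not treated their bootstrap for combining splits, nor their supplementary result on when a particular partition algorithm satisfies Condition 7.

## Appendix A Proofs of the Theorems

We begin with general procedures and then specialize to parametric models. Besides elementary probability, we use two textbook facts.

* **Lyapunov's central limit theorem.** For each $n$, let $\xi_{nj}$ be finitely many independent mean-zero variables with total variance $s_n^2>0$. If $s_n^{-3}\sum_jE|\xi_{nj}|^3\to0$, then $s_n^{-1}\sum_j\xi_{nj}\to_dN(0,1)$.
* **Pólya's theorem.** If distribution functions on $\mathbb R$ converge weakly to a continuous distribution function, then they converge uniformly.

### A.1 Proof of Theorem 3 (Null limit for general procedures)

**Lemma 1.** *Let $W_1,\dots,W_K$ be independent with variance one, each a finite sum of independent mean-zero variables bounded in absolute value by $\eta$. Let $\varepsilon(\eta)$ be the supremum of*

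$$\big|P(W_1^2+\dots+W_K^2\le t)-F_K(t)\big|$$

*over all $t$, all $K$ and all such families. Then $\varepsilon(\eta)\to0$ as $\eta\to0$.*

*Proof.* Otherwise there is a sequence of families, with $1\ge\eta\to0$, along which the supremum over $t$ stays bounded away from zero. Passing to a subsequence, we may assume that $K$ is constant or that $K\to\infty$. Write $W=\sum_j\xi_j$ for any one of the $W_k$.

Suppose that $K$ is constant. Since $\sum_jE|\xi_j|^3\le\eta\to0$, each $W_k$ tends in law to $N(0,1)$. By independence, $\sum_kW_k^2\to_d\chi^2_K$.

Suppose that $K\to\infty$. The squares $W_k^2$ are independent with mean one, and, uniformly in $k$,

$$\operatorname{Var}(W^2)=2+\sum_j\big\{E\xi_j^4-3(E\xi_j^2)^2\big\}=2+O(\eta^2).$$

Their third moments are bounded. Indeed, $e^x\le1+x+x^2$ on $[-1,1]$ gives $Ee^{\pm W}\le\prod_j(1+E\xi_j^2)\le e$, so $EW^6\le6!\,E\cosh W\le6!\,e$. The Lyapunov ratio of the variables $W_k^2-1$ is therefore $O(K^{-1/2})$. Hence $(\sum_kW_k^2-K)/\sqrt{2K}$ tends in law to $N(0,1)$, as does $(\chi_K^2-K)/\sqrt{2K}$.

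In both cases, Pólya's theorem shows that the supremum over $t$ tends to zero, a contradiction. ∎

*Proof of Theorem 3.* Condition on $\mathcal F$, so that $T$ is a fixed function of $y=(y_1,\dots,y_{n_2})$. By (1), the law $\mathbb P$ of $y$ is the product of the Bernoulli$(\pi_i)$ laws. Let $\mathbb Q$ be the product of the Bernoulli$(p_i)$ laws, and put

$$L=\frac{d\mathbb Q}{d\mathbb P},\qquad \Delta=\sum_{i=1}^{n_2}\frac{(p_i-\pi_i)^2}{\pi_i(1-\pi_i)}.$$

For every event $A$, the Cauchy–Schwarz inequality and independence give

$$|\mathbb Q(A)-\mathbb P(A)|^2\le E_{\mathbb P}(L-1)^2=\prod_i\left\{1+\frac{(p_i-\pi_i)^2}{\pi_i(1-\pi_i)}\right\}-1\le e^\Delta-1.\tag{2}$$

Suppose that $\sigma_{\min}=\min_k\sigma_k$ is positive. Under $\mathbb Q$, the variables $Z_1,\dots,Z_{K_n}$ satisfy the assumptions of Lemma 1 with $\eta=1/\sigma_{\min}$, because the groups are disjoint. For $u\in(0,1)$, apply the lemma and (2) to the event $\{\mathrm{BAG}<u\}=\{T>F_{K_n}^{-1}(1-u)\}$. This yields

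$$\big|P(\mathrm{BAG}<u\mid\mathcal F)-u\big|\le\sqrt{e^\Delta-1}+\varepsilon(1/\sigma_{\min}).\tag{3}$$

By Conditions 2 and 6, $\Delta=O_p(n_2r_{n_1}^2)=o_p(1)$. Since $\max_i(p_i-\pi_i)^2\le\Delta$, with probability tending to one all the $p_i$ lie in $[c_1/2,1-c_1/2]$. On that event, $\sigma_{\min}^2\ge c_1m_n/4\to\infty$. So the left side of (3) tends to zero in probability. It is at most one, and taking expectations gives $P(\mathrm{BAG}<u)\to u$. ∎

### A.2 Proof of Theorem 4 (Consistency for general procedures)

Condition on $\mathcal F$ and let

$$b=\max_k\frac1{|I_k|}\Big|\sum_{i\in I_k}(\pi_i-p_i)\Big|.$$

Suppose that $b>0$. Take the first group attaining the maximum, and let $N$ be its size and $S$ its sum of residuals $y_i-p_i$. The mean of $S$ is $\pm Nb$, and its variance is at most $N/4$. By Chebyshev's inequality, $|S|\ge Nb/2$ except with probability at most $1/(Nb^2)$.

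When $|S|\ge Nb/2$, we have $T\ge4S^2/N\ge Nb^2$. Markov's inequality for $\chi^2_{K_n}$ then gives $\mathrm{BAG}\le K_n/(Nb^2)$. Since $N\ge m_n$ and $K_n\le n_2/m_n$, it follows that

$$E(\mathrm{BAG}\mid\mathcal F)\le\frac{K_n+1}{Nb^2}\le\frac{2n_2}{(m_nb)^2}.\tag{4}$$

As $0\le\mathrm{BAG}\le1$, it suffices to show that $m_nb/\sqrt{n_2}\to_p\infty$.

The validation covariates are independent of the training stage, so they almost surely avoid the exceptional null set in Condition 7. Consider a group attaining $\theta_n$. With probability tending to one, the differences $\pi_i-p_i$ at its points in $\mathbb M_n$ have a common sign and magnitude at least $\zeta r^{(a)}_{n_1}$. The remaining differences have magnitude at most one. On this event,

$$b\ge(1-\theta_n)\zeta r^{(a)}_{n_1}-\theta_n=\{\zeta-o_p(1)\}\,r^{(a)}_{n_1}.$$

The assumption $m_nr^{(a)}_{n_1}=\omega(\sqrt{n_2})$ finishes the proof. ∎

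### A.3 Proof of Theorem 1 (Null limit for parametric models)

This is Theorem 3 with $r_n=n^{-1/2}$. ∎

### A.4 Proof of Theorem 2 (Consistency for parametric models)

Apply the last step of Appendix A.2 to $\pi-\pi_a$. By Condition 5, with probability tending to one, its average over a group attaining $\theta_n$ has magnitude at least

$$(1-\theta_n)c-\theta_n=(1-\theta_n)(1+c)-1>c_0.$$

On this event, $b\ge c_0-\|\hat\pi-\pi_a\|_\infty=c_0-o_p(1)$ by Condition 4. Inequality (4) used only (1) and Condition 1, and together with $m_n=\omega(\sqrt{n_2})$ it gives the result. ∎

## Appendix B Sharpness of the Growth Requirements in Theorem 3

Let $X$ be uniform on $[0,1]$ and let $\pi\equiv1/2$. Partition $[0,1]$ into two intervals with prescribed validation counts. Since $K_n=2$, we have $\mathrm{BAG}\to_dU$ if and only if $T\to_d\chi_2^2$.

**Validation size.** Let $\hat\pi\equiv1/2+r_{n_1}$ with $n_2r_{n_1}^2\to\lambda\in(0,\infty)$, and let the group sizes differ by at most one. Then $Z_1$ and $Z_2$ tend to independent $N(-\sqrt{2\lambda},1)$ variables. The limit law of $T$ has mean $2+4\lambda$, so it is not $\chi_2^2$.

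**Group size.** Let $\hat\pi=\pi$, and give the first group a fixed size $m$ while $n_2\to\infty$. Then $T$ tends in law to the sum of $Z_1^2$ and an independent $\chi_1^2$ variable. The variance formula in the proof of Lemma 1 gives $\operatorname{Var}(Z_1^2)=2-2/m$. The limit law has variance $4-2/m$, so it is not $\chi_2^2$.

## References

Bentkus, V. (2005), "A Lyapunov-type bound in $\mathbb R^d$," *Theory of Probability and Its Applications*, 49, 311–323.

Berrett, T. B., Wang, Y., Barber, R. F., and Samworth, R. J. (2020), "The conditional permutation test for independence while controlling for confounders," *Journal of the Royal Statistical Society, Series B*, 82, 175–197. arXiv:1807.05405.

Chang, S., and Qi, Y. (2017), "On tests for complete independence of normal random vectors," arXiv:1704.01673.

Chen, Y., and Lei, J. (2026), "Evaluating black-box classifiers via stable adaptive two-sample inference," arXiv:2604.05470.

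Ebrahim, E. K., Khattab, I. G., and El-Kotory, A. (2026), "A modified Hosmer–Lemeshow goodness-of-fit test for asymmetric links: second-order power and robustness," arXiv:2607.15454.

Gaunt, R. E., Pickett, A., and Reinert, G. (2017), "Chi-square approximation by Stein's method with application to Pearson's statistic," *Annals of Applied Probability*, 27, 720–756.

Javanmard, A., and Mehrabi, M. (2024), "GRASP: a goodness-of-fit test for classification learning," *Journal of the Royal Statistical Society, Series B*, 86, 215–245.

Morris, C. (1975), "Central limit theorems for multinomial sums," *Annals of Statistics*, 3, 165–188.

Osius, G., and Rojek, D. (1992), "Normal goodness-of-fit tests for multinomial models with large degrees of freedom," *Journal of the American Statistical Association*, 87, 1145–1152.

Tumanyan, S. Kh. (1956), "Asymptotic distribution of the $\chi^2$ criterion when the number of observations and number of groups increase simultaneously," *Theory of Probability and Its Applications*, 1, 117–131.

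Wang, P. (2026), "An F-type normal-reference calibration for high-dimensional covariance testing," arXiv:2610.30497.

Zhang, J., Ding, J., and Yang, Y. (2023), "Is a classification procedure good enough? A goodness-of-fit assessment tool for classification learning," *Journal of the American Statistical Association*, 118, 1115–1125. arXiv:1911.03063.
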